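# A short proof of sequence convergence for inexact nonconvex and nonsmooth algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Jiang, Cheng and Zhu proved that an abstract inexact descent method for a closed, coercive, semi-algebraic function has finite length and converges to a critical point when its noise is $\mathcal O(k^{-\alpha})$ with $\alpha>1$. We give a short proof of their theorem. We apply the Łojasiewicz inequality to the objective at one iterate between times $n$ and $2n$, chosen to have a small subgradient. The Cauchy–Schwarz inequality then shows that the length travelled up to time $4n$ is at most $1+\mathcal O(n^{-\varepsilon})$ times the length up to time $2n$, after adding $1$ to both. These factors have a finite product along the powers of two. The same estimate covers any noise with a nonincreasing summable upper bound.

## 1 Introduction

Consider the problem

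$$\min_{x\in\mathbb R^N}F(x),\tag{1}$$

where $F$ need be neither convex nor smooth. Attouch, Bolte and Svaiter [2] showed that, for semi-algebraic $F$, a bounded sequence converges to a critical point under three conditions. Each step must decrease $F$ sufficiently, each step must control a subgradient, and $F$ must be continuous along convergent subsequences. Sun, Jiang, Cheng and Zhu [15] extended this to methods in which the first two conditions hold only up to noise. Their main result, [15, Theorem 1], is the subject of this paper.

### 1.1 Motivation: the cost of estimating every step

The standard proof bounds each step by the decrease of $\varphi(F(x^k)-F^*)$ plus a fraction of earlier steps. Here $F^*$ is the limit of the values and $\varphi$ is a concave function supplied by the Kurdyka–Łojasiewicz (KŁ) property. With noise, the values can rise and can cross $F^*$, so this argument needs repair.

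The repair in [15] adds a variable and works with $F(x)+t^\theta/\theta$. One studies the subdifferential of this function and the cluster set of the lifted sequence, and makes the KŁ property uniform on that set. One then runs the standard argument with delays and errors, and finally chooses $\theta$ according to the decay of the noise. These steps become unnecessary if a whole block of iterations is estimated at once.

### 1.2 The framework, the assumption and the proof

Let $(x^k)_{k\ge0}$ be a sequence in $\operatorname{dom}F$, let $(\omega^k)_{k\ge0}$ be an auxiliary sequence of vectors, and let $\eta_k\ge0$ measure the noise. Write

$$s_k:=\|\omega^{k+1}-\omega^k\|,\qquad g_k:=\operatorname{dist}(0,\partial F(x^k)).$$

The framework of [15] consists of four conditions, with constants $a,b,c,d>0$ and an integer $\tau\ge0$:

$$a s_k^2\le F(x^k)-F(x^{k+1})+b\eta_k^2\qquad(k\ge0),\tag{H1}$$

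$$g_{k+1}\le c\sum_{j=k-\tau}^{k}s_j+d\eta_k\qquad(k\ge\tau),\tag{H2}$$

$$F(x^{k_j})\to F(\hat x)\quad\text{whenever a subsequence }(x^{k_j})\text{ converges to }\hat x,\tag{H3}$$

$$\sum_k s_k<\infty\ \Longrightarrow\ \sum_k\|x^{k+1}-x^k\|<\infty.\tag{H4}$$

In [15] the point $\hat x$ in (H3) is called a stationary point, the term used there for a cluster point of the sequence. The assumption on the noise is $\eta_k=\mathcal O(k^{-\alpha})$ with $\alpha>1$.

The idea of our proof is as follows. By (H2), the sum of the $g_k$ is controlled by the length travelled. So some iterate between times $n$ and $2n$ has a subgradient of size at most a constant times that length divided by $n$. By the Łojasiewicz inequality, little descent remains after this iterate. By (H1), the steps between times $2n$ and $4n$ then add only a small fraction to the length.

### 1.3 Related work

The step-by-step argument of [2] was streamlined in [4]. Frankel, Garrigos and Peypouquet [7] allowed summable errors in the subgradient bound, keeping exact descent. Errors in both conditions were treated in [15]. Later, Li, Milzarek and Qiu [10] handled approximate descent through a quasi-additivity property of $\varphi$, which is also used in [1]. Qiu, Ma, Li and Milzarek [13] gave a framework for smooth objectives in which $\varphi$ is a power. Recently, Mordukhovich and Pérez-Aros [11] avoided quasi-additivity for a reshuffling method, by splitting the indices according to whether the corrected objective gap or the error tail dominates.

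The ingredients of our argument are classical. Cauchy–Schwarz on dyadic intervals is a known way to pass from square integrability to integrability for gradient-like flows; see [8, Lemma 1.2.5] and compare [6, 9]. A related discrete argument appears in [5]. The usual route there is to derive a decay rate from a differential or difference inequality, and then to deduce finite length. Selecting the smallest gradient in a block of iterations is standard in complexity analysis [12]. Adding the tail of the noise to $F(x^k)$ to restore monotonicity is also standard, and is used in [15].

### 1.4 Contribution and organization

Our contribution is to combine these ingredients into one linear inequality for the length itself (Lemma 2), which we have not seen elsewhere. It gives [15, Theorem 1] in full, including the delay $\tau$ and the auxiliary sequence. The proof needs no lifted function, analysis of a cluster set, concavity argument, case distinction or preliminary decay rate. It also needs no relation between $\alpha$ and the Łojasiewicz exponent. Its only nonelementary input is the Łojasiewicz inequality for semi-algebraic functions, on which [15] also rests.

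Section 2 recalls that inequality. Section 3 proves the theorem and extends it to slower noise. Section 4 gives an application, and Section 5 concludes.

## 2 Preliminaries

Throughout, $F:\mathbb R^N\to(-\infty,+\infty]$ is proper and closed, that is, lower semicontinuous. It is *coercive* if $F(x)\to+\infty$ as $\|x\|\to\infty$. In that case it is bounded below and its sublevel sets are bounded.

### 2.1 Subdifferential

A vector $v$ is a *Fréchet subgradient* of $F$ at $x\in\operatorname{dom}F$ if

$$F(y)\ge F(x)+\langle v,y-x\rangle+o(\|y-x\|)\qquad\text{as }y\to x.$$

The *limiting subdifferential* $\partial F(x)$ consists of the limits of Fréchet subgradients at points $y^k$ with $y^k\to x$ and $F(y^k)\to F(x)$. The point $x$ is *critical* if $0\in\partial F(x)$. We set $\operatorname{dist}(0,\emptyset)=+\infty$. A diagonal argument gives the usual closedness property [14, Chapter 8]:

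$$y^k\to x,\quad F(y^k)\to F(x)<\infty,\quad \operatorname{dist}(0,\partial F(y^k))\to0\quad\Longrightarrow\quad0\in\partial F(x).\tag{2}$$

### 2.2 Semi-algebraic functions and the Łojasiewicz inequality

The function $F$ is *semi-algebraic* if its graph is a finite union of sets, each defined by finitely many polynomial equations and inequalities.

**Lemma 1** (Łojasiewicz inequality; Bolte, Daniilidis, Lewis and Shiota [3]). *Let $F$ be closed and semi-algebraic, let $B\subset\mathbb R^N$ be a ball, and let $F^*\in\mathbb R$. There are $p\in(1,2]$ and $M,\rho>0$ such that*

$$F(x)-F^*\le M\operatorname{dist}(0,\partial F(x))^p\qquad\text{for all }x\in B\text{ with }F(x)<F^*+\rho.\tag{3}$$

This is Theorem 11 of [3] in the power form of its Corollary 12 (arXiv numbering). That form provides $\theta\in(0,1)$ and $K,\rho>0$ such that $|F(x)-F^*|^\theta\le K\|v\|$ whenever $x\in B$, $0<|F(x)-F^*|<\rho$ and $v\in\partial F(x)$. We may decrease $\rho$ so that $\rho\le1$, and then increase $\theta$ so that $\theta\ge1/2$. This gives (3) with $p=1/\theta$ and $M=K^p$, since (3) is trivial when $F(x)\le F^*$.

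## 3 Convergence analysis

Define

$$L_n:=1+\sum_{j<n}s_j,\qquad T_n:=\sum_{j\ge n}\eta_j^2 .$$

We want to show that the nondecreasing sequence $(L_n)$ is bounded.

**Lemma 2** (Doubling estimate). *Let $F$ be closed, semi-algebraic and coercive. Assume (H1), (H2) and $\sum_k\eta_k<\infty$. Then there are $C,\delta>0$ such that, for all large $n$,*

$$L_{4n}\le\Big(1+Cn^{-\delta}+C\sqrt{nT_n}\Big)L_{2n}.\tag{4}$$

*Proof.* By (H1), the sequence $F(x^k)+bT_k$ is nonincreasing. Since $F$ is coercive and $T_k\to0$, the iterates lie in a ball and $F(x^k)$ has a finite limit $F^*$. Summing (H1) from $k$ to infinity and applying (3), we get

$$a\sum_{j\ge k}s_j^2\le F(x^k)-F^*+bT_k\le Mg_k^p+bT_k\qquad\text{for all large }k.\tag{5}$$

Let $n$ be large, and sum (H2) over $n\le k<2n$. Only steps $s_j$ with $j<2n$ occur, each at most $\tau+1$ times. Hence

$$g_{n+1}+\dots+g_{2n}\le AL_{2n},\qquad\text{where }A:=c(\tau+1)+d\sum_{j\ge0}\eta_j .$$

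So there is an index $k$ with $n<k\le2n$ and $g_k\le AL_{2n}/n$. The Cauchy–Schwarz inequality, followed by (5) at this index, gives

$$(L_{4n}-L_{2n})^2=\Big(\sum_{j=2n}^{4n-1}s_j\Big)^2\le2n\sum_{j\ge k}s_j^2\le\frac2a\Big(MA^p\,n^{1-p}L_{2n}^p+b\,nT_n\Big).$$

Since $1\le L_{2n}^p\le L_{2n}^2$, the right side is at most $C^2(n^{1-p}+nT_n)L_{2n}^2$, with $C$ independent of $n$. Taking square roots gives (4) with $\delta=(p-1)/2$. ∎

**Theorem 1** (Convergence result; [15, Theorem 1]). *Let $F$ be closed, semi-algebraic and coercive. Assume (H1)–(H4) and $\eta_k=\mathcal O(k^{-\alpha})$ for some $\alpha>1$. Then*

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty,$$

*and $(x^k)$ converges to a critical point of $F$.*

*Proof.* The noise is summable and $T_n=\mathcal O(n^{1-2\alpha})$, so $\sqrt{nT_n}=\mathcal O(n^{1-\alpha})$. Taking $n=2^i$ in (4) gives

$$L_{2^{i+2}}\le(1+\varepsilon_i)L_{2^{i+1}}\quad\text{for all large }i,\qquad\text{with }\varepsilon_i\ge0\text{ and }\sum_i\varepsilon_i<\infty.$$

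Since $\prod_i(1+\varepsilon_i)<\infty$, the sequence $(L_n)$ is bounded, that is, $\sum_ks_k<\infty$. By (H4), $(x^k)$ has finite length, so it converges to some $x^*$. Finally, $g_k\to0$ by (H2), and $F(x^*)=\lim_kF(x^k)<\infty$ by (H3). Hence $0\in\partial F(x^*)$ by (2). ∎

This completes the proof of the main theorem. The only properties of the noise that it used are

$$\sum_k\eta_k<\infty\qquad\text{and}\qquad\sum_i\sqrt{2^iT_{2^i}}<\infty.\tag{6}$$

We therefore obtain a little more.

**Corollary 1.** *Theorem 1 remains true if the assumption $\eta_k=\mathcal O(k^{-\alpha})$ is replaced by either of the following:*

1. *$\eta_k\le\beta_k$ for some nonincreasing summable sequence $(\beta_k)$;*
2. *$\sum_k\eta_k<\infty$ and $\sum_kT_k^\gamma<\infty$ for some $\gamma\in(0,1)$.*

*Proof.* We check the second condition in (6). In the first case, $T_{2^i}\le\sum_{l\ge i}2^l\beta_{2^l}^2$. Subadditivity of the square root and Cauchy's condensation test give

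$$\sum_{i\ge0}\sqrt{2^iT_{2^i}}\le\sum_{l\ge0}2^l\beta_{2^l}\sum_{i=0}^{l}2^{(i-l)/2}\le4\sum_{l\ge0}2^l\beta_{2^l}<\infty.$$

In the second case, $nT_n^\gamma$ is bounded because $(T_n)$ is nonincreasing. So $nT_n=\mathcal O(n^{1-1/\gamma})$, and the exponent is negative. ∎

The second case is the hypothesis of the intermediate result [15, Lemma 6]. The first includes noise of size $1/(k\log^2k)$, which fails that hypothesis for every $\gamma<1$.

**Remark 1.** Summability of $(\beta_k)$ cannot be weakened, as a coercive variant of an example in [15, Section 3] shows. Let $(\beta_k)$ be positive, nonincreasing and not summable. Take

$$F(x)=\operatorname{dist}(x,[0,\beta_0])^2,\qquad\omega^k=x^k=\sum_{j<k}(-1)^j\beta_j,\qquad\eta_k=\beta_k.$$

All iterates lie in $[0,\beta_0]$, so (H1)–(H4) hold with $a=b=c=d=1$ and $\tau=0$. The length is $\sum_k\beta_k=\infty$.

## 4 Application to the inexact proximal gradient algorithm

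Corollary 1 applies to any method that satisfies (H1)–(H4). We illustrate it with the first example of [15], repeating the standard verification of these conditions.

Let $F=f+r$, where $\nabla f$ is $\Lambda$-Lipschitz and $r$ is proper and closed. Given a stepsize $h$, noise vectors $e^k$ and $x^0\in\operatorname{dom}r$, consider a sequence with

$$x^{k+1}\in\operatorname*{argmin}_y\Big\{h\,r(y)+\tfrac12\|y-x^k+h\nabla f(x^k)-e^k\|^2\Big\}.\tag{7}$$

**Proposition 1.** *Let $F$ be semi-algebraic and coercive, and let $0<h<1/\Lambda$. If $(\|e^k\|)$ has a nonincreasing summable upper bound, then any sequence satisfying (7) has finite length and converges to a critical point of $F$.*

*Proof.* Take $\omega^k=x^k$, so that (H4) is trivial. Put $\eta_k=\|e^k\|$ and $v^k=\nabla f(x^k)-e^k/h$. By (7), for every $y$,

$$r(x^{k+1})+\langle v^k,x^{k+1}-y\rangle+\frac{s_k^2}{2h}\le r(y)+\frac{\|y-x^k\|^2}{2h}.\tag{8}$$

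Set $y=x^k$ and add the inequality $f(x^{k+1})\le f(x^k)+\langle\nabla f(x^k),x^{k+1}-x^k\rangle+\frac\Lambda2s_k^2$. With $a=\frac14(\frac1h-\Lambda)$, this gives

$$F(x^k)-F(x^{k+1})\ge2as_k^2-\frac{\eta_ks_k}{h}\ge as_k^2-\frac{\eta_k^2}{4ah^2}.$$

So (H1) holds, and $s_k\to0$ because $F$ is bounded below. The optimality condition for (7) gives

$$\nabla f(x^{k+1})-v^k-\frac{x^{k+1}-x^k}{h}\in\partial F(x^{k+1}),$$

so (H2) holds with $\tau=0$, $c=\Lambda+1/h$ and $d=1/h$.

If $x^{k_j}\to\hat x$, then also $x^{k_j-1}\to\hat x$. Taking $y=\hat x$ and $k=k_j-1$ in (8) gives $\limsup_jr(x^{k_j})\le r(\hat x)$. Since $r$ is closed and $f$ is continuous, (H3) follows. Corollary 1 now applies. ∎

## 5 Conclusion

The convergence theorem of [15] follows from the doubling estimate (4), which needs the Łojasiewicz inequality at only one iterate per block. The delay affects only a constant. The geometry of $F$ and the noise enter (4) as separate terms, which is why no exponent has to be tuned and why every nonincreasing summable noise bound is allowed. The argument uses the power form of the inequality, which semi-algebraic functions always have. We make no claim for general KŁ functions.
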